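# MotionTTT without a Signal Model: A Random Sampling Order Certifies MRI Motion Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Patient motion in magnetic resonance imaging (MRI) can be estimated by minimizing the data-consistency loss of a network trained on motion-free scans. Training makes this loss small at the correct motion, but does not constrain it at a wrong motion. In this paper, we ask when a small loss proves that a motion estimate is right. We show that no signal model is needed if k-space lines are assigned to shots at random. It suffices that the network is Lipschitz and does not copy individual lines from its input to its output. For every object, and for all candidate motions simultaneously, the loss then bounds the remaining motion artifact outside a logarithmic number of lines per misaligned shot. This number is optimal up to a constant factor. We deduce exact and stable recovery from logarithmically many lines per shot, and a guarantee for discarding shots by thresholding their loss. The results cover translations for every mask, and 3D rigid motion for randomly oriented lines.

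## 1 Introduction

An MRI scan collects lines in k-space in batches called shots. If the patient moves, different shots see the object in different poses, and the reconstruction contains artifacts.

Klug, Wang, Ruschke, and Heckel [Klu+24] proposed MotionTTT for estimating those poses. The method corrects the data with a candidate motion, applies a network trained for motion-free reconstruction, and measures how well the output agrees with the data. This data-consistency (DC) loss is minimized over the motion, and shots whose loss stays large are discarded.

The method needs the loss to be small at the correct motion and large at all wrong ones. The first property is what the network is trained for. The second concerns inputs that the network has never seen, and the optimizer searches through exponentially many of them. The analysis in [Klu+24] addresses it for signals in a random subspace and one particular linear network.

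In this work, we ask which properties of an *arbitrary* network prevent a wrong motion from having a small loss. We find that the randomness can come from the sampling order instead of the signal. If shots are misaligned and the order is random, each line shows a randomly selected pose, which cannot be inferred from the other lines. A network can therefore reproduce the line only by copying it or by luck, and we show that a stable network is very rarely lucky.

We make the following contributions:

- We prove that the DC loss bounds the remaining motion artifact, for every object and every stable, non-copying network (Theorem 1). The bound is uniform over candidate motions and subsets of shots, so it applies to the output of any optimizer.
- We deduce exact and stable motion recovery, and show that few misaligned shots survive DC loss thresholding (Corollary 1). No subspace dimension, sparsity level, or parameter count enters the conditions.
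- We show that none of the three ingredients (random order, non-copying, stability) can be dropped, and that the number of exceptional lines in Theorem 1 is optimal (Theorem 2).

## 2 Related work

Estimating a forward model through the residual of a reconstruction network has been proposed for blind inverse problems [GW22], for 2D motion [Sin+23], and for 3D motion [Klu+24]. Diffusion priors are a recent alternative [Ort+26].

The closest guarantee is Theorem 1 of [Klu+24]. It treats integer shifts of a one-dimensional signal in the range of a Gaussian matrix $U$, with a network proportional to $UU^T$. Guarantees for the related problem of blind calibration also rely on subspace or sparsity models [LS15]. The information bound of [Rob+26] concerns the image error for a given motion. We are not aware of an earlier guarantee for this loss that covers arbitrary objects and general nonlinear networks.

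The sampling order is known to matter in practice. Cordero-Grande et al. [Cor+20] designed distributed and randomized orders for motion correction, and combined them with residual-based rejection of shots. Further evidence is given in [Klu+24; JN26]. Those comparisons are empirical.

Our proof builds on several known ideas. That a network cannot predict independent noise in a coordinate it does not see is the principle behind Noise2Self [BR19]. Decoupling with a random subset of coordinates goes back at least to Bourgain and Tzafriri [BT87]. Dagan et al. [Dag+21] condition on subsets of coordinates to obtain anti-concentration for the Ising pseudolikelihood. Treating the largest coefficients separately is familiar from Rademacher sums [Mon90]. Our technical contribution is a lower-tail bound for nonlinear Lipschitz maps whose coordinates have arbitrarily different scales, as k-space lines do (Lemma 1).

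## 3 Problem statement: motion estimation under a random sampling order

**Forward model.** The object $x$ is an integrable function on $\mathbb R^3$ with one complex channel per coil. A line $\omega$ is a tuple of frequencies, and $A_\omega x\in\mathbb C^q$ contains the Fourier transform of all channels at those frequencies. As in the k-space implementation of [Klu+24], motion acts on the coil images.

Let $G$ be a group of rigid motions, which we call poses. A pose $p=(R,t)$ acts by $(px)(u)=x(R^{-1}(u-t))$. Therefore
$$
A_\omega(px)=D_{p,\omega}\,A_{p^{-1}\omega}\,x, \tag{1}
$$
where $D_{p,\omega}$ is a diagonal matrix of phases and $p^{-1}\omega$ is the line rotated by $R^{-1}$. We only use identity (1), so $G$ may also consist of circular shifts of a discrete signal.

The scan consists of $N$ lines $\omega_1,\dots,\omega_N$, called the mask, acquired in $b$ shots. Line $j$ belongs to shot $s_j\in[b]$, and we observe
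$$
y_j=A_{\omega_j}(m^*_{s_j}x)+e_j .
$$
The object $x$ and the true motion $m^*\in G^b$ are arbitrary but fixed. The noise $e$ is either zero or has iid centered, circularly symmetric Gaussian entries.

**Sampling.** The shot labels $s_j$ are iid uniform on $[b]$, so a shot contains $k=N/b$ lines in expectation. The lines $\omega_j$ are independent, and the distribution of each is invariant under the rotations in $G$. Order, mask, and noise are independent. This includes:

- translations, with any fixed mask;
- translations and rotations about the read-out axis, with isotropic random sampling of the phase-encoding plane;
- all 3D rigid motions, with uniformly oriented lines, such as random radial spokes.

**The loss.** Candidate motions are vectors $m\in\mathcal P^b$, where $\mathcal P\subset G$ is a finite grid. The grid size only enters through its logarithm, and the true motion need not lie on the grid.

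Correcting with $m$ gives the lines $\omega^m_j=m_{s_j}^{-1}\omega_j$ and the data $z_j=D^*_{m_{s_j},\omega_j}y_j$. By (1),
$$
z_j=A_{\omega^m_j}(\delta_{s_j}x)+e^m_j,\qquad \delta_\ell=m_\ell^{-1}m^*_\ell, \tag{2}
$$
where $e_j^m=D^*_{m_{s_j},\omega_j}e_j$. We call $\delta_\ell$ the residual pose of shot $\ell$.

A network is any measurable map $f$ from a mask and its data to an image, for example a U-net applied to the zero-filled reconstruction. For the mask $\omega^m$, its residual is $r=(r_1,\dots,r_N)$ with
$$
r_j(z)=z_j-A_{\omega^m_j}f(\omega^m,z).
$$
For a set of shots $S$, let $\mathcal T_S=\{j:s_j\in S\}$. The DC loss of those shots is
$$
L_S(m)=\sum_{j\in\mathcal T_S}\big\|A_{\omega_j}\big(m_{s_j}f(\omega^m,z)\big)-y_j\big\|^2=\sum_{j\in\mathcal T_S}\|r_j(z)\|^2 .
$$
All vector norms are Euclidean. The loss $L=L_{[b]}$ is the squared test-time-training loss used in the theory of [Klu+24].

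**Goal.** If all residual poses equal one pose $p$, the corrected data is a motion-free scan of $px$. This is the most we can ask for, since a shift-equivariant network cannot detect a common shift. We therefore measure the error by the motion artifact relative to $p$,
$$
v_j(m,p)=A_{\omega^m_j}(\delta_{s_j}x-px).
$$

## 4 Stable and non-copying networks

Fix constants $0<\eta\le\Lambda$ and a set of lines $I\subseteq[N]$, and let $\kappa=(\Lambda/\eta)^2$. We consider two properties of the residual.

- **Stability:** $\|r(z)-r(z')\|\le\Lambda\|z-z'\|$.
- **Non-copying:** if $j\in I$ and $z,z'$ differ only in line $j$, then $\|r_j(z)-r_j(z')\|\ge\eta\|z_j-z'_j\|$.

With noise, we require both properties for all inputs. Without noise, we only require them for inputs in which every line is the measurement of some pose of $x$. The set $I$ allows the network to copy part of k-space, such as its center.

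We call a candidate $m$ *admissible* if both properties hold for its corrected mask $\omega^m$. For translations the mask does not depend on $m$, so this is one condition for all candidates.

**Examples.** Write $g(z)=z-r(z)$ for the k-space output of the network.

1. A linear network $g(z)=\Gamma z$ with diagonal blocks $\Gamma_{jj}$ admits $\Lambda=\|\mathrm{Id}-\Gamma\|$ and $\eta=1-\max_{j\in I}\|\Gamma_{jj}\|$, if this is positive. For least squares on any subspace, we can take $\Lambda=1$, and $\|\Gamma_{jj}\|$ is a leverage score.
2. Let $g(z)=W\varphi(Vz)$, where $\varphi$ is a $K$-Lipschitz network of any depth. Let $W_j$ and $V_j$ be the rows of $W$ and the columns of $V$ belonging to line $j$. We can take $\Lambda=1+K\|W\|\|V\|$ and $\eta=1-K\max_j\|W_j\|\|V_j\|$, if this is positive.
3. A Lipschitz network whose output on a line does not depend on the input on that line has $\eta=1$.

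**Why the two properties help.** For a fixed $m$, the order is independent of the corrected mask and noise (see Appendix A.1). Condition on an admissible corrected mask, on the corrected noise, and on all labels except $s_j$. The second moment of $r_j$ is at least its variance. By non-copying, this variance is at least $\eta^2$ times that of $z_j$. Summing over lines gives
$$
\mathbb E\big[L(m)\mid\omega^m\big]\ \ge\ \frac{\eta^2}{2b^2}\sum_{\ell,\ell'\in[b]}\ \sum_{j\in I}\big\|A_{\omega^m_j}(\delta_\ell x-\delta_{\ell'}x)\big\|^2 .
$$
Thus misalignment is penalized on average. This is not yet a guarantee, because the optimizer chooses $m$ after the order is drawn. Stability provides the required uniformity over $m$.

## 5 Theory for arbitrary objects and networks

For a family $v=(v_j)$, let $\sigma_h(v)$ be the smallest norm that can be reached by deleting at most $h$ of its members. For a nonempty set of retained shots $S$, let
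$$
a(m,S)=b-\max_{p\in G}\big|\{\ell\in S:\delta_\ell=p\}\big|
$$
be the number of shots that are discarded or misaligned. For $\varepsilon\in(0,1)$, define
$$
H=c_2\,\kappa\log(2b|\mathcal P|/\varepsilon).
$$
Throughout, $c_1$ and $c_2$ are numerical constants. The proof gives $c_1=4608$ and $c_2=1.5\cdot10^5$, which we did not optimize.

**Theorem 1.** *Fix any object, true motion, and network. With probability at least $1-\varepsilon$, the following holds for all admissible $m\in\mathcal P^b$ and all nonempty $S\subseteq[b]$. There is a pose $p\in\{\delta_\ell:\ell\in S\}$ such that*
$$
\sigma_h\Big(\big(v_j(m,p)\big)_{j\in I\cap\mathcal T_S}\Big)^2\ \le\ \frac{c_1}{\eta^2}\,L_S(m),\qquad h=a(m,S)\,H .
$$

In words, the network can hide the motion artifact in at most $H$ lines per discarded or misaligned shot. On the other retained lines in $I$, the artifact is bounded by the observed loss.

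To pass from artifacts to motion parameters, different poses have to look different. For example, the rotation of a ball about its center cannot be estimated. Let $\operatorname{dist}$ be a metric on $G$, and suppose that for some $\Delta,\gamma\ge0$ and $\rho\in(0,1]$,
$$
\operatorname{dist}(p,p')>\Delta\quad\Longrightarrow\quad\sum_{j\in I}\mathbb P\big[\|A_{\omega_j}(px-p'x)\|>\gamma\big]\ge\rho N. \tag{3}
$$
So poses further apart than $\Delta$ differ by more than $\gamma$ on a fraction $\rho$ of the lines, in expectation.

**Corollary 1.** *Assume (3) and $k\ge4H/\rho$, and set $\theta=2H/(\rho k)$. With probability at least $1-2\varepsilon$, the following holds for all admissible $m$.*

1. *(Exact recovery.) If $\Delta=0$ and $L(m)=0$, then all residual poses are equal.*
2. *(Stable recovery.) If $\gamma>0$, there is a pose $p$ such that the fraction of shots with $\operatorname{dist}(\delta_\ell,p)>\Delta$ is at most*
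$$
\theta+\frac{2c_1}{\rho\eta^2\gamma^2}\cdot\frac{L(m)}{N}.
$$
3. *(Thresholding.) Let $\gamma>0$, and retain the shots with $L_{\{\ell\}}(m)\le\rho\eta^2\gamma^2k/(16c_1)$. All but at most $\frac43\theta b$ of the retained shots have residual poses within distance $2\Delta$ of one common pose.*

**Logarithmically many lines per shot suffice.** Suppose that $x$ is compactly supported and has no rigid symmetry. For $p\neq p'$, the Fourier transform of $px-p'x$ is analytic and nonzero, so it vanishes only on a null set. If $I=[N]$ and one frequency of each line has a density in $\mathbb R^3$, then (3) holds with $\Delta=\gamma=0$ and $\rho=1$. For every such object, $k\ge4H$ ensures that an admissible candidate with zero loss is the true rigid motion, up to a common pose.

**Motion-free accuracy controls motion accuracy.** If $m^*\in\mathcal P^b$, a global minimizer has loss at most $L(m^*)$. This quantity has the same distribution as the loss of the network on a motion-free scan, so part 2 converts motion-free performance into a bound on the motion error.

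**Thresholding does not require successful optimization.** Part 3 also applies at a poor local minimum, however wrong the discarded shots are. If $k>8bH/(3\rho)$, it allows no exceptional shot.

## 6 Ablating the assumptions

### 6.1 Sampling order

Let $n$ be an odd prime, let $x\in\mathbb R^n$, and let $G=\mathcal P$ be the circular shifts. Each line is one frequency, and there is no noise. The mask is a symmetric set of $N=bk$ nonzero frequencies, listed in increasing order, on which the Fourier transform of $x$ does not vanish.

Consider the network that returns the real part of the zero-filled image. Its residual is
$$
r_j(z)=\tfrac12\big(z_j-\overline{z_{N+1-j}}\big),
$$
so $\Lambda=1$, $\eta=1/2$, and $L(m^*)=0$. Since $n$ is prime, condition (3) holds with $\Delta=\gamma=0$ and $\rho=1$. With a random order, Corollary 1 gives exact recovery once $k$ exceeds a constant times $\log(bn/\varepsilon)$.

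Now take the interleaved order $s_j\equiv j \pmod b$ or the linear order $s_j=\lceil j/k\rceil$. Both satisfy $s_{N+1-j}=b+1-s_j$. Hence every candidate with $\delta_\ell=\delta_{b+1-\ell}$ for all $\ell$ has zero loss. For $b\ge3$, the same network and mask fail for every $k$.

### 6.2 Copying

A network that enforces exact data consistency has $r\equiv0$. It can be stable and accurate, but its loss is zero for every motion.

### 6.3 Stability and the number of exceptional lines

The next result shows that a non-copying network can indeed be lucky, to the extent that Theorem 1 allows.

**Theorem 2.** *Let $b\ge 2$ be even, and let $B\ge16$ and $t\ge\log_2b$ be integers. There is a noiseless instance with circular shifts, $I=[N]$, and*
$$
\kappa=68B,\qquad|\mathcal P|=b2^{t+1}+2,\qquad k=tB,
$$
*in which all candidates are admissible and $L(m^*)\le\|y\|^2/B$. With probability at least $1-e^{-k/16}$, its loss has a global minimizer $m$ such that, for every pose $p$,*
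$$
\sigma_h\big(v(m,p)\big)^2\ \ge\ \frac{B}{8\eta^2}\,L(m)>0\qquad\text{for all }h\le\frac{b\,\kappa\log(2b|\mathcal P|)}{2720}.
$$

Since $B$ can be arbitrarily large, no choice of $c_1$ permits reducing the number of exceptional lines in Theorem 1 by more than a constant factor. The joint dependence on $b$, $\kappa$, and $\log|\mathcal P|$ is therefore optimal.

## 7 Limitations and future work

We showed that a random sampling order makes the DC loss a certificate for motion estimates. Our results do not show that gradient descent finds a candidate with a small loss.

For rotations, we need randomly oriented lines. With a fixed Cartesian mask, the corrected mask reveals which line belongs to which shot, and our argument does not apply. We also do not treat coils that stay fixed while the object moves, or the $\ell_1$ loss used in the experiments of [Klu+24].

Finally, our constants are too large for setting a threshold in practice, and we have not measured $\eta$ and $\Lambda$ for trained U-nets. Since both are properties of the network, it would be interesting to control them during pre-training.

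## A Proof of Theorem 1

We first bound the failure probability for one pair $(m,S)$, and then take a union bound. Write $K=I\cap\mathcal T_S$. We show below that for every fixed pair and every integer $h\ge1$,
$$
\mathbb P\Big[m\text{ is admissible and }\min_{\ell\in S}\sigma_{6h}\big((v_j(m,\delta_\ell))_{j\in K}\big)^2>\frac{4608}{\eta^2}L_S(m)\Big]\le2e^{-h/(6144\kappa)}. \tag{4}
$$

If $a(m,S)=0$, all residual poses agree and the artifact is zero. Now let $a\ge1$ and $M=2b|\mathcal P|$. A pair with $a(m,S)=a$ is determined by three choices:

- the $a$ shots outside a largest aligned subset of $S$, in at most $b^a$ ways;
- their candidate poses and their membership in $S$, in at most $(2|\mathcal P|)^a$ ways;
- the candidate pose of the first remaining shot, in at most $|\mathcal P|$ ways.

The last choice fixes the common residual pose $p$, and hence $m_\ell=m_\ell^*p^{-1}$ for all remaining shots. So there are at most $M^{2a}$ such pairs.

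Apply (4) with $h=ah_0$, where $h_0=\lceil24576\,\kappa\log(M/\varepsilon)\rceil$. The total failure probability is at most
$$
\sum_{a\ge1}M^{2a}\cdot2(\varepsilon/M)^{4a}\le2\varepsilon\sum_{a\ge1}M^{-2a}\le\varepsilon .
$$
Since $6h_0\le H$, the theorem follows. We now establish (4).

### A.1 Bounding a single candidate, proof of inequality (4)

We use the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $K$ be a finite set and let $d=(d_j)_{j\in K}$ be nonnegative. Let $F=(F_j)_{j\in K}$ be a vector-valued map on $\{0,1\}^K$ such that*

- *(i) $\|F(u)-F(u')\|^2\le\Lambda^2\sum_{j:u_j\ne u'_j}d_j^2$ for all $u,u'$;*
- *(ii) $\|F_j(u)-F_j(u')\|\ge\eta d_j$ whenever $u,u'$ differ exactly in coordinate $j$.*

*Then, for uniform $u$ and every integer $h\ge1$,*
$$
\mathbb P\Big[\|F(u)\|^2<\frac{\eta^2}{768}\,\sigma_h(d)^2\Big]\le e^{-h/(6144\kappa)}.
$$

**Correcting the data does not reveal the order.** Fix $m$. Given $s$, the corrected lines $\omega^m_j$ are independent and, by invariance, have the same distributions as the $\omega_j$. Given $(s,\omega)$, the corrected noise $e^m$ has the same distribution as $e$. Hence $s$, $\omega^m$, and $e^m$ are independent.

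Condition on an admissible $\omega^m$, on $e^m$, on the set $K$, and on the labels $s_j$ for $j\notin K$. The labels $(s_j)_{j\in K}$ are then iid uniform on $S$. With $\phi_j(\ell)=A_{\omega^m_j}(\delta_\ell x)$, equation (2) reads $z_j=\phi_j(s_j)+e_j^m$. Define $R(s)\ge0$ by
$$
R(s)^2=\frac{768}{\eta^2}\sum_{j\in K}\|r_j(z)\|^2\le\frac{768}{\eta^2}L_S(m).
$$

**Comparing with a second order.** For each $j\in K$, independently draw two uniform labels $s_j^0,s_j^1\in S$ and a uniform bit $u_j$. Set $s_j=s_j^{u_j}$ and $s'_j=s_j^{1-u_j}$. Then $s$ has the required distribution on $K$, and $s'$ is an independent copy. The distances
$$
d_j=\|\phi_j(s_j)-\phi_j(s'_j)\|
$$
do not depend on $u$.

Given the pairs $(s_j^0,s_j^1)$, the map $F(u)=(r_j(z))_{j\in K}$ satisfies (i) by stability and (ii) by non-copying. Lemma 1 gives $\mathbb P[\sigma_h(d)>R(s)]\le e^{-h/(6144\kappa)}$. By Markov's inequality, outside a set of orders $s$ of probability at most $2e^{-h/(6144\kappa)}$,
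$$
\mathbb P_{s'}\big[\sigma_h(d)\le R(s)\big]\ge\tfrac12. \tag{5}
$$

**Extracting one common pose.** Fix $s$ satisfying (5), and fix $\tau>R(s)/\sqrt h$. As a function of $s'$,
$$
X=\sum_{j\in K}\min(d_j/\tau,1)^2
$$
is a sum of independent variables in $[0,1]$. Its variance is therefore at most its mean $\mu$.

On the event in (5), we have $X\le h+R(s)^2/\tau^2\le2h$. If $\mu>6h$, Chebyshev's inequality would give $\mathbb P[X\le2h]\le9/(4\mu)<1/2$, contradicting (5). Thus
$$
\mu=\frac1{|S|}\sum_{\ell\in S}\sum_{j\in K}\min\big(\|v_j(m,\delta_\ell)\|/\tau,\,1\big)^2\le6h .
$$
For some $\ell\in S$, the inner sum is at most $6h$. For this $\ell$, at most $6h$ lines have norm above $\tau$, and the squared norms of the others sum to at most $6h\tau^2$. Letting $\tau$ decrease to $R(s)/\sqrt h$ yields
$$
\min_{\ell\in S}\sigma_{6h}\big((v_j(m,\delta_\ell))_{j\in K}\big)^2\le6R(s)^2\le\frac{4608}{\eta^2}L_S(m),
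$$
which proves (4).

### A.2 Lower-bounding the residual, proof of Lemma 1

We may assume $\sigma_h(d)>0$. Let $\tau>0$ be the $h$-th largest entry of $d$. Define the level $n_j$ as the smallest integer $n\ge0$ with $d_j\le2^n\tau$, and set
$$
w_j=4^{-n_j}d_j^2,\qquad W=\sum_{j\in K}w_j .
$$
Then $\frac14\min(d_j,\tau)^2\le w_j\le\tau^2$, and consequently
$$
W\ge\tfrac14\big(h\tau^2+\sigma_h(d)^2\big). \tag{6}
$$

Let $\alpha=1/(192\kappa)$. Let $J\subseteq K$ contain each index independently with probability $\alpha$, independently of $u$, and put $J_n=\{j\in J:n_j\le n\}$. Write $u^{E}$ for $u$ with the coordinates in $E$ set to zero. Our decoupled version of the loss is
$$
Q(u,J)=\sum_{j\in J}4^{-n_j}\big\|F_j\big(u^{J_{n_j}\setminus\{j\}}\big)\big\|^2,\qquad\bar Q(u)=\mathbb E_J\,Q(u,J).
$$
With $\lambda=4/(\eta\tau)^2$, we claim that
$$
\bar Q(u)\le3\alpha\big(\|F(u)\|^2+\alpha\Lambda^2W\big)\quad\text{for every }u, \tag{7}
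$$
$$
\mathbb E_u\,e^{-\lambda\bar Q(u)}\le e^{-\alpha W/(4\tau^2)}. \tag{8}
$$

On the event in the lemma, (6) gives $\|F(u)\|^2\le\eta^2W/192$. Also, $\alpha\Lambda^2W=\eta^2W/192$. So (7) implies $\lambda\bar Q(u)\le\alpha W/(8\tau^2)$. By (8), Markov's inequality, and (6), this has probability at most
$$
e^{-\alpha W/(8\tau^2)}\le e^{-\alpha h/32}=e^{-h/(6144\kappa)}.
$$
This proves the lemma, given the two claims.

**Using stability, proof of inequality (7).** The set $J_{n_j}\setminus\{j\}$ is independent of the event $j\in J$, and equals $J_{n_j}$ if $j\notin J$. Therefore
$$
\mathbb E_J\Big[\mathbf 1_{j\in J}\big\|F_j(u^{J_{n_j}\setminus\{j\}})\big\|^2\Big]
=\frac{\alpha}{1-\alpha}\,\mathbb E_J\Big[\mathbf 1_{j\notin J}\big\|F_j(u^{J_{n_j}})\big\|^2\Big].
$$
We drop the indicator on the right, group the indices by level, and apply (i):
$$
\begin{aligned}
\bar Q(u)&\le\frac{\alpha}{1-\alpha}\sum_{n\ge0}4^{-n}\,\mathbb E_J\|F(u^{J_n})\|^2\\
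&\le\frac{2\alpha}{1-\alpha}\sum_{n\ge0}4^{-n}\Big(\|F(u)\|^2+\alpha\Lambda^2\sum_{j:n_j\le n}d_j^2\Big)\\
&=\frac{8\alpha}{3(1-\alpha)}\big(\|F(u)\|^2+\alpha\Lambda^2W\big).
\end{aligned}
$$
Since $\alpha\le1/9$, inequality (7) follows.

**Using non-copying, proof of inequality (8).** Fix $J$. Reveal first the bits outside $J$, and then the bits in $J$ in order of nonincreasing level. The $j$-th summand $Q_j$ of $Q$ depends only on $u_j$, on the bits outside $J$, and on bits in $J$ of strictly higher level. It is thus determined once $u_j$ is revealed.

By (ii) and the triangle inequality, at least one of the two values of $u_j$ gives $Q_j\ge\eta^2w_j/4$. Using $w_j\le\tau^2$ and $e^{-\xi}\le1-\xi/2$ for $\xi\in[0,1]$, we obtain
$$
\mathbb E\big[e^{-\lambda Q_j}\mid\text{earlier bits}\big]\le\frac{1+e^{-w_j/\tau^2}}2\le1-\frac{w_j}{4\tau^2}.
$$
Iterating this bound and applying Jensen's inequality gives
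$$
\mathbb E_ue^{-\lambda\bar Q(u)}\le\mathbb E_J\prod_{j\in J}\Big(1-\frac{w_j}{4\tau^2}\Big)=\prod_{j\in K}\Big(1-\frac{\alpha w_j}{4\tau^2}\Big)\le e^{-\alpha W/(4\tau^2)}. \qquad\blacksquare
$$

## B Proof of Corollary 1

Fix two shots $\ell\ne\ell'$ and candidate poses $m_\ell,m_{\ell'}$ with $\operatorname{dist}(\delta_\ell,\delta_{\ell'})>\Delta$. Count the lines $j\in I$ with
$$
s_j=\ell\quad\text{and}\quad\big\|A_{m_\ell^{-1}\omega_j}(\delta_\ell x-\delta_{\ell'}x)\big\|>\gamma .
$$
The count is a sum of independent Bernoulli variables. By invariance and (3), its mean is at least $\rho k$. By Chernoff's bound, it falls below $\rho k/2$ with probability at most $e^{-\rho k/8}\le e^{-H/2}\le\varepsilon/(b|\mathcal P|)^2$. Hence, with probability at least $1-2\varepsilon$, all those counts are at least $\rho k/2$ and the conclusion of Theorem 1 holds. We work on this event.

Given an admissible $m$ and a nonempty $S$, let $p$ be the pose from Theorem 1, and let $w$ be the number of shots in $S$ with $\operatorname{dist}(\delta_\ell,p)>\Delta$. At least $w\rho k/2$ lines in $I\cap\mathcal T_S$ have $\|v_j(m,p)\|>\gamma$. Theorem 1 deletes at most $\theta\,a(m,S)\rho k/2$ of them. For $\gamma>0$, it follows that
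$$
w\le\theta\,a(m,S)+\frac{2c_1L_S(m)}{\rho\eta^2\gamma^2k}. \tag{9}
$$

**Parts 1 and 2.** Take $S=[b]$ and write $a=a(m,[b])$. Part 2 follows by dividing (9) by $b$. If $L(m)=0$, every nonzero line of the artifact must be deleted, so $w\le\theta a$, also when $\gamma=0$. If moreover $\Delta=0$, then $w\ge a$. Since $\theta\le1/2$, we get $a=0$.

**Part 3.** For every nonempty set $S$ of retained shots, (9) gives
$$
w\le\theta b+|S|/8. \tag{10}
$$
Apply this first to the set of all retained shots, which we may assume nonempty, and call the resulting pose and count $p$ and $w_0$. Let $U$ be the retained shots with residual pose within distance $\Delta$ of $p$, and let $V$ be those at distance greater than $2\Delta$. Put $\nu=\min(|U|,|V|)$.

If $\nu\ge1$, apply (10) to a set of $\nu$ shots from $U$ and $\nu$ shots from $V$. Its reference pose belongs to one of the two groups, and is further than $\Delta$ from every pose in the other. So $\nu\le\theta b+\nu/4$. In all cases, $\nu\le\frac43\theta b$.

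If $|V|=\nu$, we are done. Otherwise $|U|=\nu$, and the first application of (10) reads $w_0\le\theta b+(w_0+\nu)/8$. Hence $|V|\le w_0\le\frac43\theta b$. $\blacksquare$

## C Proof of Theorem 2

The construction adapts the parity strategy from hat-guessing puzzles, in which all players are right or wrong together. The network guesses each line from a parity check, and the candidate motion encodes which parities to use.

**The object.** Let $N=btB$ and $n=b2^t+1$, which is odd. Consider a fully sampled $N\times2n$ image whose lines are the rows of its discrete Fourier transform. Let $G=\mathcal P=\mathbb Z_{2n}$ act by circular shifts along the read-out direction, and let $m^*=0$.

Choose $x$ so that every row equals $1$ at frequency $n$, equals $(Bn)^{-1/2}$ at the $n$ even frequencies, and is zero elsewhere. Omitting the zeros, a line in pose $p$ is
$$
\big(\chi,\ B^{-1/2}\zeta_\mu\big),\qquad\chi=(-1)^p,\quad\mu=p\bmod n,
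$$
where $\zeta_0,\dots,\zeta_{n-1}$ are orthonormal Fourier vectors. By the Chinese remainder theorem, the sign $\chi$ and the tag $\mu$ can be chosen freely. We identify the $n-1$ nonzero tags with the pairs $(\ell,c)\in[b]\times\{0,1\}^t$.

**The network.** Fix a partition of the lines into blocks $K_{\ell,i}$ of size $B$, indexed by $(\ell,i)\in[b]\times[t]$. For an input with signs $\chi_j$ and tags $\mu_j$, define
$$
\Pi_{\ell,i}=\prod_{j\in K_{\ell,i}}\chi_j,\qquad
\psi_{\ell,i}=\min\Big(1,\ \frac2k\,\big|\{j\in[N]:\mu_j=(\ell,c)\text{ for some }c\text{ with }c_i=1\}\big|\Big),
$$
and set
$$
r_j(z)=\big(\Pi_{\ell,i}-1+2\psi_{\ell,i},\ B^{-1/2}\zeta_{\mu_j}\big)\qquad\text{for }j\in K_{\ell,i}.
$$
This is the residual of the network that returns the inverse Fourier transform of $z-r(z)$.

**Stability.** If two inputs differ in $D_1$ signs and $D_2$ tags, then $\|z-z'\|^2=4D_1+2D_2/B$. At most $D_1$ of the products change, so $\sum|\Pi_{\ell,i}-\Pi'_{\ell,i}|^2\le4D_1$. Changing one tag changes at most $2t$ of the counts, each by one. Since $\psi_{\ell,i}\in[0,1]$,
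$$
\sum|\psi_{\ell,i}-\psi'_{\ell,i}|^2\le\sum|\psi_{\ell,i}-\psi'_{\ell,i}|\le4tD_2/k=4D_2/B .
$$
Therefore
$$
\|r(z)-r(z')\|^2\le B\big(8D_1+32D_2/B\big)+2D_2/B\le17B\|z-z'\|^2 .
$$

**Non-copying.** Suppose that only line $j$ changes. The second components of $r_j$ and $z_j$ are identical. If the sign changes, the first component of $z_j$ changes by $2$, and that of $r_j$ changes by at least $2-4/k\ge1$. So we can take $\eta=1/2$ and $\Lambda^2=17B$, which gives $\kappa=68B$.

**A wrong global minimizer.** The second components contribute $N/B$ to the loss of every candidate. At $m^*$ the first components vanish, so $L(m^*)=N/B\le\|y\|^2/B$ is the minimum.

By Chernoff's bound, every shot has at least $k/2$ lines with probability at least $1-be^{-k/8}\ge1-e^{-k/16}$, where we used $b\le2^t\le e^{k/16}$. On this event, define $c_\ell\in\{0,1\}^t$ by
$$
1-2c_{\ell,i}=\prod_{j\in K_{\ell,i}}(-1)^{s_j}.
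$$
Choose $m$ so that $\delta_\ell$ has sign $(-1)^\ell$ and tag $(\ell,c_\ell)$. Then $\Pi_{\ell,i}=1-2c_{\ell,i}$ and $\psi_{\ell,i}=c_{\ell,i}$. All first components of the residual vanish, and $L(m)=N/B$.

For any pose $p$, half of the shots have the sign opposite to that of $p$. Thus at least $N/4$ lines satisfy $\|v_j(m,p)\|\ge2$, and for $h\le N/8$,
$$
\sigma_h\big(v(m,p)\big)^2\ge\frac N2=\frac{B}{8\eta^2}\,L(m).
$$
Finally, $2b|\mathcal P|\le2^{3t+3}$ gives $\log(2b|\mathcal P|)\le5t$. Hence $N/8=btB/8\ge b\kappa\log(2b|\mathcal P|)/2720$. $\blacksquare$
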